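# A Coupling Proof of the Threshold Theorem for Normal Bayesian Two-Armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two normal sources with known positive variances are sampled a fixed number of times in all, so as to minimize the expected undiscounted sum. Fahrenholtz (1982) proved, for independent normal priors, that the advantage of one source is continuous and strictly increasing in the difference of the prior means, and that a threshold strategy is optimal. We give a simpler proof, valid for every bivariate normal prior. The slope of the advantage is an expected difference of sample counts, and a coupling shows that this difference is never negative and is sometimes positive.

## 1. INTRODUCTION AND LITERATURE REVIEW

A gambler must make $n$ plays on two machines, X and Y. Suppose that

i) each play of X or Y costs a normal amount, with mean $\theta_1$ or $\theta_2$ respectively;

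ii) the two variances are known and positive; and

iii) the unknown pair $(\theta_1,\theta_2)$ has a normal prior.

The gambler wants a small expected total cost. A machine that looks worse may still be worth playing for what it reveals, so the first choice cannot in general be made by comparing prior means. It is decided by the source-differential function $\Delta^n$, the least expected cost when Y is played first minus the least expected cost when X is played first.

Feldman (1962) solves a Bernoulli problem of this kind with a symmetric two-point prior. Berry (1972) treats independent Bernoulli arms through a recursion that expresses $\Delta^{n+1}$ in terms of the positive and negative parts of $\Delta^n$.

Fahrenholtz (1982), whose results are cited below with the prefix F, carries this recursion over to normal sources. His central structural result is Theorem F2.6.7 with Corollary F2.6.8. For independent priors, $\Delta^n$ is strictly increasing in $\delta=E(\theta_2-\theta_1)$ and has exactly one root, which serves as the threshold of an optimal strategy. After deriving the recursion, he uses separate inductions for translation invariance, continuity, a growth bound, the asymptotic slope and strict monotonicity. The recursion and the monotonicity induction are then repeated for a singular prior.

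Rieder and Wagner (1991) obtain monotonicity results for Bayesian control models from likelihood ratio orderings. The shortest earlier argument we know is that of Yu (2011, Proposition 1), who combines Berry's recursion with an induction and a stochastic ordering. It covers exponential families and decreasing discount sequences, which we do not consider. It gives weak monotonicity only, and continuity and eventual positivity are argued separately. Cutoff strategies for a class of bandits with correlated arms appear in Camargo (2007).

The present proof uses no recursion for $\Delta^n$. Its only induction on $n$ is the ordinary backward induction that identifies the optimal strategy, which the earlier proofs also need. There are three steps:

i) comparison with a player who knows the means shows that $\Delta^n-\delta$ is bounded;

ii) the slope of $\Delta^n$ is the expected number of extra plays of Y that result from starting with Y; and

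iii) two optimal players who read the same table of observations cannot pass each other, so that number is never negative, and with positive probability it is not zero.

The individual devices are familiar. The table is the "stack of rewards" model (Lattimore and Szepesvári, 2020, Chapter 4). Step ii) is an envelope formula (Milgrom and Segal, 2002), and reading the slope of a value function as a count of plays is standard for the subsidy problems introduced by Whittle (1988). Step iii) adapts the usual coupling of birth and death chains (Lindvall, 1992). We have not found these combined to prove the threshold theorem. All three steps are proved in full below.

Chapter 2 proves the theorem for an arbitrary bivariate normal prior. Chapter 3 specializes it to the two priors of Fahrenholtz. His separate bound F2.7.3 and his linear approximations play no part in the threshold theorem and are not treated.

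## 2. BIVARIATE NORMAL PRIOR

### 2.1. Background

Sections 2.2 and 2.3 set out the model and the standard backward induction. Section 2.4 contains steps i) and ii), and Section 2.5 illustrates them for $n=2$. Section 2.6 contains step iii) and the theorem.

### 2.2. Bayesian Distributions

Assume that

i) $\theta=(\theta_1,\theta_2)\sim N(\mu,\Sigma)$, where $\mu=(\mu_1,\mu_2)$ and $\Sigma$ may be singular;

ii) given $\theta$, the entries of a table $x_1,\dots,x_n,y_1,\dots,y_n$ are independent, with $x_i\sim N(\theta_1,1/J_1)$ and $y_j\sim N(\theta_2,1/J_2)$, where $0<J_1,J_2<\infty$ are known; and

iii) the $i$th sample from X is $x_i$, and the $j$th sample from Y is $y_j$.

Write
$$D=\theta_2-\theta_1,\qquad \delta=ED=\mu_2-\mu_1,\qquad \tau^2=\operatorname{Var}D .$$

A strategy chooses each source as a measurable function of the observations already seen. Whether it makes a given sequence of $i$ choices of X and $j$ choices of Y is determined by $x_1,\dots,x_i,y_1,\dots,y_j$. The posterior after those choices is therefore the ordinary conditional law given these entries, whatever the order in which they were read. It is normal, and its covariance matrix depends on the history only through $(i,j)$. In particular, the posterior variance of $D$ is at most $\tau^2$.

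### 2.3. Bayesian Risk Equations

Let $N$ be the number of times a strategy samples Y. As in F(2.3.1), the loss is the sum of the means of the sampled sources, $(n-N)\theta_1+N\theta_2$. The Bayes risk, which is also the expected sum of the observations, is thus
$$n\mu_1+E(ND). \tag{2.3.1}$$

**Definition 2.3.1:** $V_x^n$ and $V_y^n$ are the infima of (2.3.1) over the strategies that begin with X and with Y, respectively, and $\Delta^n=V_y^n-V_x^n$.

**Definition 2.3.2:** With $k$ trials left, the *Bayes rule* evaluates $\Delta^k$ at the current posterior. It samples X if the value is nonnegative and Y otherwise.

**Lemma 2.3.1:** The Bayes rule is optimal. Sampling X first and then following the rule attains $V_x^n$, and likewise for Y. The same holds if ties are broken in any other way.

**Proof:** For a normal law $p$ of $\theta$ with mean $\mu$, put $U^0=0$ and
$$U_x^k(p)=\mu_1+E\,U^{k-1}(p_x),\qquad U_y^k(p)=\mu_2+E\,U^{k-1}(p_y),\qquad U^k=\min(U_x^k,U_y^k),$$
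where $p_x$ and $p_y$ are the posteriors after one observation on X and on Y. An observation adds to $\mu$ a centered normal vector whose law is free of $\mu$. So for each covariance matrix these functions are, inductively, finite and Lipschitz in $\mu$.

Suppose $k$ trials remain and the posterior is $p$. Conditioning on the next observation shows, by induction on $k$, that a strategy which samples X next has conditional expected remaining loss at least $U_x^k(p)$. Equality holds if it afterwards always picks a source with the smaller $U$-value. The same is true for Y. Hence $U_x^k=V_x^k$ and $U_y^k=V_y^k$, and the lemma follows. Q.E.D.

### 2.4. The Source-differential Function $\Delta^n(\cdot)$

The first lemma bounds the advantage that learning can confer. Write $t^-=\min(t,0)$.

**Lemma 2.4.1:** $\displaystyle |\Delta^n-\delta|\le \frac{(n-1)\tau}{\sqrt{2\pi}}$.

**Proof:** If X is sampled first, then $0\le N\le n-1$, so $ND\ge(n-1)D^-$. Also, the constant choices $N=0$ and $N=n-1$ are available. Therefore $V_x^n-n\mu_1$ lies in the interval
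$$\big[(n-1)E(D^-),\ (n-1)\delta^-\big].$$
If Y is sampled first, the same reasoning applied to $N-1$ puts $V_y^n-n\mu_1-\delta$ in the same interval. Since $D^-\ge\delta^-+(D-\delta)^-$ and $E(D-\delta)^-=-\tau/\sqrt{2\pi}$, the interval has length at most $(n-1)\tau/\sqrt{2\pi}$. Q.E.D.

Now let two players read the same table. One starts with X and the other with Y. After the first trial each follows the Bayes rule, using only his own observations. Let $N_x$ and $N_y$ be the numbers of times that the X-starter and the Y-starter, respectively, sample Y.

**Lemma 2.4.2:** For fixed $\Sigma,J_1,J_2$, the function $\Delta^n$ depends on $\mu$ only through $\delta$. For $s<t$,
$$\Delta^n(t)-\Delta^n(s)=\int_s^t E_\delta(N_y-N_x)\,d\delta , \tag{2.4.1}$$
where $E_\delta$ refers to the prior with mean $(0,\delta)$.

**Proof:** Express strategies as functions of the centered observations $x_i-\mu_1$ and $y_j-\mu_2$. The joint law of these and $D-\delta$ is free of $\mu$. For each such strategy, therefore,
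$$E(ND)=\delta\,EN+E[N(D-\delta)]$$
is an affine function of $\delta$ with slope $EN$ and with coefficients free of $\mu$. So $V_x^n-n\mu_1$ is a function $f(\delta)$, the infimum of a fixed family of affine functions. By Lemma 2.3.1, the infimum at $\delta$ is attained by a member with slope $m(\delta)=E_\delta N_x$.

For $s<t$, use the minimizer for $s$ at $t$, and the minimizer for $t$ at $s$. This gives
$$m(t)(t-s)\le f(t)-f(s)\le m(s)(t-s).$$
Thus $m$ is nonincreasing. Summing over any partition of $[s,t]$ places $f(t)-f(s)$ between the lower and upper Riemann sums of $m$, so $f(t)-f(s)=\int_s^t m$. The same argument applies to $V_y^n-n\mu_1$ with slope $E_\delta N_y$. Subtraction gives (2.4.1). Q.E.D.

### 2.5. The Case $n=2$

This section is only an illustration. Take $\Sigma=\operatorname{diag}(1/I_1,1/I_2)$, and put
$$a^2=\frac{J_1}{I_1(I_1+J_1)},\qquad b^2=\frac{J_2}{I_2(I_2+J_2)} .$$
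The posterior mean of $D$ is $N(\delta,a^2)$ after one observation on X, and $N(\delta,b^2)$ after one on Y. On the last trial Y is sampled when this mean is negative. With $\Phi$ the standard normal distribution function, $EN_x=\Phi(-\delta/a)$ and $EN_y=1+\Phi(-\delta/b)$. Equation (2.4.1) then gives
$$\frac{d}{d\delta}\Delta^2=\Phi(\delta/a)+\Phi(-\delta/b),$$
which for $J_1=J_2=1$ is F(2.5.2).

Here $N_x\le1\le N_y$ on every table. The next section shows that $N_x\le N_y$ for all $n$.

### 2.6. Monotonicity and the Threshold Strategy

**Lemma 2.6.1:**

i) $0\le N_y-N_x\le n$ on every table.

ii) If $\tau>0$, then $P(N_y>N_x)>0$.

**Proof of i:** After the first trial, the Y-starter leads by one in the count of samples from Y. The lead changes by at most one per trial, so it cannot become negative without first being zero. When it is zero, the players have read exactly the same entries of the table. They then have the same posterior and the same number of trials left, so they act alike from then on. The upper bound is clear.

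**Proof of ii:** We show that, with positive probability, one of the players never switches. Since
$$0<\tau^2=\operatorname{Cov}(D,\theta_2)-\operatorname{Cov}(D,\theta_1),$$
either $\operatorname{Cov}(D,\theta_1)<0$ or $\operatorname{Cov}(D,\theta_2)>0$.

Suppose the first. After $x_1,\dots,x_i$ alone, with average $\bar x_i$, the posterior mean of $D$ is
$$\delta+\frac{\operatorname{Cov}(D,\theta_1)}{\operatorname{Var}\bar x_i}\,(\bar x_i-\mu_1).$$
For $K$ large enough, this exceeds $n\tau$ for all $1\le i<n$ on the event $\{x_1,\dots,x_n<-K\}$. The event has positive probability because the $x_i$ have an everywhere positive joint density. On it, Lemma 2.4.1 applied to each of these posteriors gives $\Delta^{n-i}>0$. So the X-starter never switches, and $N_x=0<N_y$.

In the second case, low values of the $y_j$ keep the posterior mean of $D$ below $-n\tau$ in the same way, and $N_y=n>N_x$. Q.E.D.

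**Theorem 2.6.2:** Under the assumptions of Section 2.2, for every $n\ge1$, $\Sigma$, $J_1$ and $J_2$:

i) $0<\Delta^n(t)-\Delta^n(s)\le n(t-s)$ whenever $s<t$;

ii) $\Delta^n$ has a unique root $\delta^n(\Sigma)$, is negative to its left, and is positive to its right; and

iii) the following strategy is optimal. With $k$ trials left, posterior covariance $\Sigma^*$ and posterior mean $\delta^*$ of $D$, sample X if $\delta^*>\delta^k(\Sigma^*)$, Y if $\delta^*<\delta^k(\Sigma^*)$, and either source in case of equality.

**Proof:** If $\tau>0$, Lemma 2.6.1 shows that the integrand in (2.4.1) lies in $(0,n]$ for every $\delta$, which gives i). If $\tau=0$, then $\Delta^n(\delta)=\delta$ by Lemma 2.4.1, and i) again holds.

So $\Delta^n$ is continuous and strictly increasing. It takes both signs by Lemma 2.4.1, which proves ii). Part iii) follows from ii) and Lemma 2.3.1. Q.E.D.

## 3. INDEPENDENT AND SINGULAR NORMAL PRIORS

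### 3.1. Independent Normal Prior

Let $\Sigma=\operatorname{diag}(1/I_1,1/I_2)$ with $I_1,I_2>0$. After $n_1$ samples from X and $n_2$ from Y, the posterior has the same form, with informations $I_1+n_1J_1$ and $I_2+n_2J_2$.

**Corollary 3.1.1:** For all $n\ge1$ and $J_1,J_2>0$:

i) $\Delta^n(\delta,I_1,I_2)$ is strictly increasing in $\delta$ and has a unique root, and the threshold strategy of Theorem 2.6.2 is optimal;

ii) $|\Delta^n(\delta+h,I_1,I_2)-\Delta^n(\delta,I_1,I_2)|\le n|h|$;

iii) $\Delta^n(\delta,I_1,I_2)/\delta\to1$ as $\delta\to\pm\infty$; and

iv) $\Delta^n(\delta,I_1,I_2)\to\delta$, uniformly in $\delta$, as $\min(I_1,I_2)\to\infty$.

**Proof:** Parts i) and ii) are Theorem 2.6.2. Parts iii) and iv) follow from Lemma 2.4.1 with $\tau^2=1/I_1+1/I_2$. Q.E.D.

Part i) is Theorem F2.6.7 with Corollary F2.6.8. Part ii) is Theorem F2.6.2 with $2^{n-1}$ improved to $n$. Part iii) is Theorem F2.6.5, and part iv) is Theorem F2.6.6 with uniformity added.

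We have kept $J_1$ and $J_2$ arbitrary because the reduction to $J_1=J_2=1$ in Theorem F2.4.5 does not hold as stated. In the notation of Section 2.5, $\Delta^2(0)=(a-b)/\sqrt{2\pi}$. Multiplying both $I_1$ and $J_1$ by four preserves their ratio but halves $a$.

### 3.2. Singular Normal Prior

Let $\theta_2=-\theta_1$ and $\theta_1\sim N(\nu,1/I)$ with $I>0$. Then $\delta=-2\nu$, and every posterior has the same form.

**Corollary 3.2.1:**

i) For all $n\ge1$ and $J_1,J_2>0$, $\Delta^n$ is strictly decreasing in $\nu$.

ii) If $J_1=J_2$, it is optimal to sample X when the posterior mean of $\theta_1$ is negative, Y when it is positive, and either source when it is zero.

**Proof:** Part i) follows from Theorem 2.6.2. If $J_1=J_2$ and $\nu=0$, interchanging the sources leaves the problem unchanged, so $\Delta^k=0$ for every $k$ and $I$. All the thresholds are therefore zero, which gives ii). Q.E.D.

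These statements are Theorem F3.3.3 and the strategy given by Corollary F3.4.3.
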